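# The Exact Complexity of Alternating Proximal Methods for Multi-Block Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact minimax error of deterministic methods that minimize a sum of $N$ convex functions under a linear linking constraint by evaluating proximal mappings in a prescribed order, one at a time or in parallel groups. The dimension is unrestricted, and the method is given bounds on the individual block matrices, on the solution and on the (possibly zero) strong convexity moduli. The error is the objective gap plus a multiple of the constraint violation. For every order, the minimax error is the value of an explicit convex program, which asks how closely a staircase can follow the diagonal of a cube. The upper bound comes from a new proximal gradient method that solves no linear systems. Without strong convexity, Gauss–Seidel updating of $p$ equally weighted groups beats Jacobi updating by a factor that tends to $\sqrt{3p^2/(p^2+2)}$ as the number of sweeps grows. No prescribed order with the same number of calls per block gains more than $\sqrt3$.

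**Key words.** Alternating Direction Method of Multipliers, Proximal Gradient Method, Oracle Complexity, Gauss–Seidel and Jacobi Methods

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

We study the separable convex problem

$$
\min\ F(x):=\sum_{j=1}^N\Big(f_j(x_j)+\frac{\mu_j}{2}\|x_j\|^2\Big)\qquad\text{s.t.}\qquad \sum_{j=1}^N A_jx_j=b, \tag{1.1}
$$

where each $f_j$ is closed, proper and convex on a Euclidean space, and $\mu_j\ge0$. The case $\mu=0$ is the general multi-block problem. Each $f_j$ is accessed through its proximal mapping

$$
\mathrm{Prox}(f_j,\gamma,z):=\operatorname{argmin}_x\ f_j(x)+\frac1{2\gamma}\|x-z\|^2,\qquad \gamma>0 .
$$

In sparse and low-rank optimization, one such call is typically a shrinkage operation or a singular value decomposition.

The direct extension of the alternating direction method of multipliers (ADMM) can diverge when $N\ge3$ [3]. Ma's alternating proximal gradient method (APGM) [11] collects the blocks into two groups and takes one proximal gradient step for each group in turn. Ma proves convergence and argues for three principles:

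- Gauss–Seidel updating is faster than Jacobi updating.
- The choice of groups matters.
- The ADMM subproblems need not be solved exactly.

The evidence for the first two consists of step size bounds and experiments for particular algorithms. It leaves open what the order of the updates is itself worth. We therefore ask for the smallest error that *any* method can guarantee, once the order of its proximal calls has been fixed.

**Our contributions.** We answer this question exactly for deterministic methods in unrestricted dimension. We assume $\|A_j\|\le1$ and $\|x_j^*\|\le R_j$ for some solution $x^*$. For a fixed $\Lambda>0$ we use the customary measure

$$
\mathrm{err}(x):=F(x)-F(x^*)+\Lambda\Big\|\sum_jA_jx_j-b\Big\|. \tag{1.2}
$$

If (1.1) has a multiplier of norm at most $\Lambda/2$, then $\mathrm{err}(x)\le\epsilon$ implies $|F(x)-F(x^*)|\le\epsilon$ and a constraint violation of at most $2\epsilon/\Lambda$.

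i) For every $N$, every prescribed order and all $R_j,\mu_j$, the minimax error equals the value of the convex program (2.2).

ii) Every feasible point of that program gives an explicit method whose error is at most the objective value of the point. Each proximal call is accompanied by one product with $A_j$ and one with $A_j^\top$. The lower bound allows arbitrary computations with the matrices.

iii) We evaluate the program in the main cases. Let $\mu=0$, $R=\sum_jR_j$ and $R_G=\sum_{j\in G}R_j$. After $k\ge2$ sweeps, the minimax error lies between $\Lambda C/k$ and $\Lambda C/(k-1)$, with $C$ as in Table 1.1.

TABLE 1.1. *Sharp constants for $\mu=0$.*

| One sweep | $C$ |
|---|---|
| all blocks in parallel (Jacobi) | $R/2$ |
| two groups $G_1,G_2$ in turn, as in APGM | $\frac12\sqrt{R_{G_1}^2+R_{G_2}^2}$ |
| $p$ groups with equal $R_G$ in turn | $R\sqrt{(1+2/p^2)/12}$ |
| $N\ge2$ blocks with equal $R_j$ in turn, all $A_j=I$ | $R\sqrt{(1-1/N^2)/12}$ |

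We also treat unequal numbers of calls, and we obtain sharp constants in the $1/k^2$ rate for strongly convex blocks. Randomized methods and orders chosen adaptively from the answers are outside our model.

**Organization.** Section 2 defines the model and states the main theorem. Section 3 presents the method and discusses earlier work. Section 4 proves the matching lower bound. Section 5 compares orders and groupings, Section 6 gives applications, and Section 7 concludes.

## 2. Schedules and staircases

Fix $\Lambda>0$, $R_j>0$ and $\mu_j\ge0$. Let $\mathcal P$ consist of the problems (1.1), in all finite dimensions, that have $\|A_j\|\le1$ and an optimal solution with $\|x_j^*\|\le R_j$ for all $j$. Let $\mathcal P_I$ be the subclass with all $A_j=I$. General bounds $\|A_j\|\le L_j$ are covered by rescaling $x_j$, which replaces $R_j$ by $L_jR_j$ and $\mu_j$ by $\mu_j/L_j^2$.

A *schedule* is a list $S_1,\dots,S_T$ of nonempty sets whose union is $\{1,\dots,N\}$. It is *sequential* if every $S_t$ is a singleton. A method with this schedule knows all the data except the functions $f_j$. In round $t$ it chooses a pair $(\gamma,z)$ for each $j\in S_t$ and receives $\mathrm{Prox}(f_j,\gamma,z)$. After round $T$ it outputs a point $\bar x$. The queries and the output may be arbitrary deterministic functions of the answers from earlier rounds. The minimax error is

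$$
\mathcal E:=\inf_{\text{methods}}\ \sup_{\mathcal P}\ \mathrm{err}(\bar x),
$$

and $\mathcal E_I$ is defined in the same way with $\mathcal P_I$.

A *staircase* is a sequence $0=m^0\le m^1\le\dots\le m^T=\mathbf 1$ in $\mathbb R^N$ such that

$$
w_j^t:=m_j^t-m_j^{t-1}=0\qquad\text{whenever } j\notin S_t .
$$

Thus coordinate $j$ can advance only when block $j$ is called. Given also $\ell\in\mathbb R^T$ and $\alpha\in(0,\infty)^N$, put

$$
\varphi_j^s:=\alpha_j+\mu_jm_j^s(2-m_j^s),\qquad r_j^t:=\max_{s\in I_t}\frac{(m_j^s-\ell_t)^2}{\varphi_j^s},\qquad I_t:=\{t-1,t\}, \tag{2.1}
$$

and define

$$
\mathcal V:=\inf_{m,\ell,\alpha}\ \ \frac12\sum_j\alpha_jR_j^2+\frac{\Lambda^2}2\max_{1\le t\le T}\sum_jr_j^t . \tag{2.2}
$$

The sum $\sum_jr_j^t$ measures how far the $t$-th step lies from the point $\ell_t\mathbf 1$ on the diagonal. Define $\mathcal V_I$ in the same way with $I_t:=\{t-1\}$.

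Both programs are convex. Indeed, $u^2/v$ is jointly convex and nonincreasing in $v>0$, and $\varphi_j^s$ is concave in $(m,\alpha)$.

**THEOREM 2.1.** *For every schedule, $\mathcal E=\mathcal V$. If $N\ge2$ and the schedule is sequential, then also $\mathcal E_I=\mathcal V_I$.*

The two statements are proved together in Theorems 3.3 and 4.2. Whenever $\mathcal P_I$ is discussed, we assume that $N\ge2$ and that the schedule is sequential.

## 3. Staircase proximal gradient method

Fix a feasible point $(m,\ell,\alpha)$ of (2.2) and a number $\rho\ge\max_t\sum_jr_j^t$. On the subspace $\sum_j\xi_j=0$, define the quadratic forms

$$
q_s(\xi,\eta):=\sum_j\varphi_j^s\|\xi_j\|^2-2\sum_jm_j^s\langle\xi_j,\eta\rangle+\rho\|\eta\|^2 .
$$

For $s\in I_t$ we can write

$$
q_s=\sum_j\Big(\varphi_j^s\|\xi_j\|^2-2(m_j^s-\ell_t)\langle\xi_j,\eta\rangle+r_j^t\|\eta\|^2\Big)+\Big(\rho-\sum_jr_j^t\Big)\|\eta\|^2. \tag{3.1}
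$$

Every summand is nonnegative by (2.1). The cross term of $q_T$ vanishes, so $q_s\ge0$ for all $0\le s\le T$ in both classes.

The step sizes come from the following scalar lemma.

**LEMMA 3.1.** *Let $w>0$. Suppose that the binary forms $q=\varphi\xi^2-2a\xi\eta+r\eta^2$ and $q+2w\kappa\xi^2-2w\xi\eta$ are positive semidefinite. Then $\theta:=\sqrt{(\varphi-2a\kappa+r\kappa^2)/r}$ is well defined and positive, and $\beta:=\theta-\kappa$ satisfies*

$$
q(\xi,\eta)+2w\big[(\beta d+\eta)(d-\xi)+\kappa(d-\xi)^2\big]\ge0\qquad\text{for all }\xi,\eta,d . \tag{3.2}
$$

*Proof.* Put $\eta'=\eta-\kappa\xi$, $P=\varphi-2a\kappa+r\kappa^2$ and $a'=a-r\kappa$. The two forms become $q=P\xi^2-2a'\xi\eta'+r\eta'^2$ and $q-2w\xi\eta'$. Hence $P,r\ge0$ and

$$
\sigma:=\sqrt{Pr}\ge\max\{|a'|,|a'+w|\}>0 .
$$

The left side of (3.2) equals

$$
\frac{\sigma-a'-w}{2\theta}(\theta\xi+\eta')^2+\frac{\sigma+a'}{2\theta}(\theta\xi-\eta')^2+\frac{w}{2\theta}\big(\theta\xi+\eta'+2\theta(d-\xi)\big)^2, \tag{3.3}
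$$

which is nonnegative. □

Call block $j$ *active* in round $t$ if $w_j:=w_j^t>0$. For an active block put $\kappa_j=\mu_j(1-m_j^{t-1}-w_j/2)$, so that $\varphi_j^t=\varphi_j^{t-1}+2w_j\kappa_j$. Apply Lemma 3.1 with $w=w_j$, $\kappa=\kappa_j$ and the following form $q$.

- For $\mathcal P$, take $(\varphi,a,r)=(\varphi_j^{t-1},\,m_j^{t-1}-\ell_t,\,r_j^t)$. The two forms in the lemma are the $j$-th summands of (3.1) for $s=t-1$ and $s=t$.
- For $\mathcal P_I$, let $q(\xi_j,\eta)$ be the minimum of $q_{t-1}$, with scalar arguments, over the other $\xi_i$ subject to $\sum_i\xi_i=0$. Only block $j$ is active, so the second form is the corresponding minimum of $q_t$.

The hypothesis holds in both cases, and the lemma gives a number $\beta_j$. Set

$$
\gamma_j=\frac1{\beta_j+\mu_j(1-m_j^{t-1})},\qquad \omega_j=\frac{w_j(\beta_j+2\kappa_j)}{\varphi_j^t}.
$$

Here $\gamma_j>0$, because $1/\gamma_j=\beta_j+\kappa_j+\mu_jw_j/2$. For every block, active or not, set

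$$
\tau_j=1/\varphi_j^t,\qquad h_j=m_j^t-\frac{\sum_i\tau_im_i^t}{\sum_i\tau_i}.
$$

These scalars depend on $t$ but not on the problem instance.

The method starts from $z_j^0=\bar x_j^0=0$, $\lambda^0=0$ and $y_j^0=\alpha_j^{-1}b/\sum_i\alpha_i^{-1}$. In round $t$, each active block computes

$$
\begin{cases}
x_j^t:=\mathrm{Prox}\Big(f_j,\gamma_j,\ \gamma_j\big[\beta_jz_j^{t-1}-\mu_j\bar x_j^{t-1}+A_j^\top\big(\lambda^{t-1}-\beta_j(A_jz_j^{t-1}-y_j^{t-1})\big)\big]\Big)\\
d_j:=A_jx_j^t-y_j^{t-1}\\
z_j^t:=z_j^{t-1}+\omega_j(x_j^t-z_j^{t-1})\\
\bar x_j^t:=\bar x_j^{t-1}+w_jx_j^t .
\end{cases}\tag{3.4}
$$

An inactive block keeps $z_j$ and $\bar x_j$, and has $d_j=0$ and $\omega_j=0$. The round ends with

$$
\begin{cases}
\lambda^t:=\lambda^{t-1}-\dfrac{\sum_i(w_i-h_i\omega_i)d_i}{\rho-\sum_i\tau_ih_i^2}\\[3mm]
y_j^t:=y_j^{t-1}+\omega_jd_j-\dfrac{\tau_j}{\sum_i\tau_i}\displaystyle\sum_i\omega_id_i+\tau_jh_j(\lambda^t-\lambda^{t-1}),\qquad j=1,\dots,N .
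\end{cases}\tag{3.5}
$$

We will see that if the denominator in the first line vanishes, so does the numerator. The quotient is then taken to be zero. The output is $\bar x^T$.

The vector $y_j$ is the share of $b$ assigned to block $j$, and $\sum_jy_j^t=b$ throughout. The product $A_jz_j^t$ follows from $A_jz_j^{t-1}$ and $A_jx_j^t$ by linearity, so a call needs one product with $A_j^\top$ and one with $A_j$. When $\mu_j=0$, the first line of (3.4) is the APGM step for the local constraint $A_jx_j=y_j$.

### 3.1. Global convergence result

Let $x^*$ be an optimal solution, let $\lambda$ be any vector, and put $Q_j=I-A_j^\top A_j\succeq0$. Define

$$
E_t:=\sum_j\varphi_j^t\|x_j^*-z_j^t\|_{Q_j}^2+q_t\big((A_jx_j^*-y_j^t)_j,\ \lambda-\lambda^t\big)\ \ge0
$$

and

$$
\begin{aligned}
H_t:={}&\sum_j\sum_{s\le t}w_j^s\big[f_j(x_j^s)-f_j(x_j^*)-\langle\lambda,A_j(x_j^s-x_j^*)\rangle\big]\\
&+\sum_j\frac{\mu_j}2\Big(\|\bar x_j^t+(1-m_j^t)x_j^*\|^2-\|x_j^*\|^2\Big).
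\end{aligned}
$$

Terms of weight zero are omitted, here and below.

**LEMMA 3.2.** *The iterates of (3.4)–(3.5) satisfy $E_t+2H_t\le E_{t-1}+2H_{t-1}$.*

*Proof.* Write

$$
c_j=x_j^t-z_j^{t-1},\quad \zeta_j=x_j^*-z_j^{t-1},\quad \xi_j=A_jx_j^*-y_j^{t-1},\quad \eta=\lambda-\lambda^{t-1}.
$$

Let $j$ be active, and put $p_j=\bar x_j^{t-1}+(1-m_j^{t-1})x_j^t$. The optimality condition for the proximal step gives $g_j\in\partial f_j(x_j^t)$ with

$$
g_j+\mu_jp_j=A_j^\top\lambda^{t-1}-\beta_jQ_jc_j-\beta_jA_j^\top d_j. \tag{3.6}
$$

The vector $\bar x_j+(1-m_j)x_j^*$ changes by $w_j(x_j^t-x_j^*)$ in this round. So the $j$-th quadratic term of $H$ changes by

$$
w_j\mu_j\langle p_j,x_j^t-x_j^*\rangle-w_j\kappa_j\|x_j^t-x_j^*\|^2 .
$$

Now use $f_j(x_j^t)-f_j(x_j^*)\le\langle g_j,x_j^t-x_j^*\rangle$, equation (3.6), and

$$
\|x_j^t-x_j^*\|^2=\|c_j-\zeta_j\|_{Q_j}^2+\|d_j-\xi_j\|^2 .
$$

This yields

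$$
E_{t-1}-2(H_t-H_{t-1})\ge\sum_j\Gamma_j(\zeta_j)+\Psi(\xi,\eta), \tag{3.7}
$$

where

$$
\begin{aligned}
\Gamma_j(\zeta)&=\varphi_j^{t-1}\|\zeta\|_{Q_j}^2+2w_j\big[\beta_j\langle c_j,c_j-\zeta\rangle_{Q_j}+\kappa_j\|c_j-\zeta\|_{Q_j}^2\big],\\
\Psi(\xi,\eta)&=q_{t-1}(\xi,\eta)+2\sum_jw_j\big[\langle\beta_jd_j+\eta,d_j-\xi_j\rangle+\kappa_j\|d_j-\xi_j\|^2\big].
\end{aligned}
$$

Regard $\Gamma_j$ and $\Psi$ as functions of their displayed arguments, with $\sum_j\xi_j=0$. They are nonnegative everywhere. For $\mathcal P$, this follows from (3.1) and a coordinatewise application of (3.2). For $\Gamma_j$ one takes $\eta=0$ and the vectors $Q_j^{1/2}\zeta$ and $Q_j^{1/2}c_j$. For $\mathcal P_I$ we have $Q_j=0$, and (3.2) applies to the partial minimum of $q_{t-1}$.

Completing the square gives

$$
\Gamma_j(\zeta_j)=\varphi_j^t\|\zeta_j-\omega_jc_j\|_{Q_j}^2+\min\Gamma_j,\qquad \zeta_j-\omega_jc_j=x_j^*-z_j^t .
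$$

Similarly,

$$
\Psi(\xi,\eta)=q_t(\xi,\eta)-2\sum_j\varphi_j^t\omega_j\langle d_j,\xi_j\rangle+2\sum_jw_j\langle d_j,\eta\rangle+\text{constant}.
$$

For fixed $\eta$, the minimizer on $\sum_j\xi_j=0$ is

$$
\xi_j=\omega_jd_j-\frac{\tau_j}{\sum_i\tau_i}\sum_i\omega_id_i+\tau_jh_j\eta,
$$

and the minimum value is

$$
\Big(\rho-\sum_j\tau_jh_j^2\Big)\|\eta\|^2+2\sum_j(w_j-h_j\omega_j)\langle d_j,\eta\rangle+\text{constant}.
$$

This is bounded below in $\eta$, so its linear part vanishes if its quadratic part does. Hence (3.5) says precisely that $(y^t-y^{t-1},\lambda^t-\lambda^{t-1})$ minimizes $\Psi$. Expanding $\Psi$ about that point, we find that the right side of (3.7) equals

$$
E_t+\sum_j\min\Gamma_j+\min\Psi\ \ge\ E_t. \tag{3.8}
$$

This proves the lemma. □

**THEOREM 3.3.** *On every problem of the class under consideration, the method satisfies*

$$
\mathrm{err}(\bar x^T)\le\frac12\sum_j\alpha_jR_j^2+\frac{\rho\Lambda^2}2 .
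$$

*In particular, $\mathcal E\le\mathcal V$ and $\mathcal E_I\le\mathcal V_I$.*

*Proof.* We have $H_0=0$ and $E_T\ge0$, so Lemma 3.2 gives $H_T\le E_0/2$. Since $m^T=\mathbf 1$, Jensen's inequality gives

$$
H_T\ge F(\bar x^T)-F(x^*)-\Big\langle\lambda,\sum_jA_j\bar x_j^T-b\Big\rangle .
$$

The point $y^0$ is the projection of $0$ onto $\{\sum_jy_j=b\}$ for the squared norm $\sum_j\alpha_j\|y_j\|^2$. Thus $\sum_j\alpha_j\|A_jx_j^*-y_j^0\|^2\le\sum_j\alpha_j\|A_jx_j^*\|^2$, and

$$
E_0\le\sum_j\alpha_j\|x_j^*\|^2+\rho\|\lambda\|^2 .
$$

Maximizing over $\|\lambda\|\le\Lambda$ completes the proof. □

With some slack in the parameters, the iterates themselves converge, for any number of Gauss–Seidel blocks.

**THEOREM 3.4.** *Let $\mu=0$ and $\|A_j\|<1$, and suppose that (1.1) has a KKT point. Let $(m^t)$ be an infinite nondecreasing sequence with $m^{t+P}=m^t+c\mathbf 1$ and $\ell_{t+P}=\ell_t+c$, for some period $P$ and some $c>0$. Choose periodic numbers $r_j^t$ strictly larger than those in (2.1), and $\rho\ge\max_t\sum_jr_j^t$. Run (3.4)–(3.5) with the parameter rule for $\mathcal P$, from any starting point with $\sum_jy_j^0=b$. Then $(z^t,\lambda^t)$ converges to a KKT point.*

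*Proof.* The proof of Lemma 3.2 does not use the endpoints of the staircase. Take $(x^*,\lambda)$ to be a KKT point, so that $H_t\ge H_{t-1}$. The matrices $Q_j$ and the forms (3.1) and (3.3) are now positive definite, and only finitely many of them occur. Hence $E_t$ is uniformly equivalent to the squared distance from $(z^t,y^t,\lambda^t)$ to $(x^*,(A_jx_j^*)_j,\lambda)$. By (3.7) and (3.8), there is $c'>0$ with

$$
E_{t-1}-E_t\ge c'\sum_{j\text{ active}}\big(\|x_j^t-z_j^{t-1}\|^2+\|d_j\|^2\big).
$$

So the iterates are bounded, and both the right side and the successive differences of the iterates tend to zero.

Each block is active in every period. By (3.6) and closedness of $\partial f_j$, any cluster point $(\hat z,\hat y,\hat\lambda)$ satisfies $A_j^\top\hat\lambda\in\partial f_j(\hat z_j)$, $A_j\hat z_j=\hat y_j$ and $\sum_j\hat y_j=b$. For this KKT point, $E_t$ is nonincreasing and tends to zero along a subsequence. Hence $E_t\to0$. □

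### 3.2. Relation to existing works

Ergodic $O(1/k)$ bounds are known for ADMM [7] and for primal-dual methods, including over-relaxed and accelerated versions [2]. For $N=1$, $\mu=0$ and the uniform staircase, (3.4)–(3.5) is the linearized augmented Lagrangian method with relaxation factor two, and we claim no novelty for that iteration. For many blocks, Deng, Lai, Peng and Yin [4] analyze a Jacobi method. Xu [18] mixes Jacobi and Gauss–Seidel updates, with weights obtained by optimizing a sufficient condition for convergence. Zamani, Abbaszadehpeivasti and de Klerk [19] compute exact worst-case rates of two-block ADMM. All these results concern particular algorithms.

The closest lower bounds are those of Nemirovsky [12] and Ouyang and Xu [15] for a single matrix, and of Woodworth and Srebro [17] for finite sums with proximal oracles. The last paper determines the order of deterministic complexity, even for adaptive orders. It also shows that randomization can gain a factor of about $\sqrt N$. These bounds do not separate Jacobi from Gauss–Seidel updating, or one grouping from another. Calling different oracles at different frequencies is the idea behind gradient sliding [10] and multi-timescale primal-dual methods [20].

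Exactly matching upper and lower bounds are known for smooth minimization [5, 9], composite minimization [8] and fixed-point problems [16]. We know of no earlier exact result for the $N$-block problem (1.1).

We use several ideas from elsewhere. Quadratic potentials with moving centers go back to Nesterov's estimate sequences [14]. The variables $y_j$ appear in the sharing form of ADMM [1]. The duality between hard instances and optimal methods is developed by Drori and Taylor [6]. The resisting oracle of the next section is due to Nemirovsky and Yudin [13].

## 4. The matching lower bound

We build a hard problem from the optimality conditions of (2.2). In this section $\mathcal V$ stands for $\mathcal V_I$ when the class is $\mathcal P_I$, and the index $s$ ranges over $I_t$.

**LEMMA 4.1.** *For every $\varepsilon\in(0,1)$ there are numbers $\nu_t\ge0$, $\nu_{jts}\ge0$ and $u_{jts}$ such that*

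$$
\sum_t\nu_t=\Lambda^2,\qquad \sum_s\nu_{jts}=\nu_t\quad\text{for all }j,t, \tag{4.1}
$$

$$
\sum_{j,s}\sqrt{\nu_{jts}}\,u_{jts}=0\quad\text{for all }t,\qquad \sum_{t,s}u_{jts}^2\le(1-\varepsilon)R_j^2\quad\text{for all }j, \tag{4.2}
$$

*and such that every staircase $\hat m$ satisfies*

$$
\sum_{j,t,s}\Big(\sqrt{\nu_{jts}}\,u_{jts}\,\hat m_j^s-\frac{\mu_j}2\hat m_j^s(2-\hat m_j^s)u_{jts}^2\Big)\ge(1-\varepsilon)\mathcal V-\frac\varepsilon2\sum_jR_j^2 . \tag{4.3}
$$

*Proof.* In (2.2), replace $R_j^2$ by $(1-\varepsilon)R_j^2$ and require $\alpha_j\ge\varepsilon$. The sublevel sets are then compact. So the new program has a minimizer $(m,\ell,\alpha)$, with value $J\ge(1-\varepsilon)\mathcal V$. Its objective is the maximum, over the polytope of nonnegative $\nu$ satisfying (4.1), of

$$
\mathcal L=\frac{1-\varepsilon}2\sum_j\alpha_jR_j^2+\frac12\sum_{j,t,s}\nu_{jts}\frac{(m_j^s-\ell_t)^2}{\varphi_j^s}.
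$$

The objective is thus a finite maximum of differentiable convex functions. Hence there is $\nu$ in the polytope for which $(m,\ell,\alpha)$ minimizes $\mathcal L$, with minimum value $J$. Put

$$
u_{jts}=\sqrt{\nu_{jts}}\,(m_j^s-\ell_t)/\varphi_j^s .
$$

Stationarity in $\ell_t$ gives the first part of (4.2). Optimality in $\alpha_j$ gives the second part, with equality unless $\alpha_j=\varepsilon$.

Next consider

$$
K(\hat m)=\sum_{j,t,s}\Big(\sqrt{\nu_{jts}}\,u_{jts}(\hat m_j^s-\ell_t)-\frac12\big[\alpha_j+\mu_j\hat m_j^s(2-\hat m_j^s)\big]u_{jts}^2\Big).
$$

This function is convex, and its gradient at $\hat m=m$ equals the gradient of $\mathcal L$ in $m$. Thus $m$ minimizes $K$ over all staircases, and

$$
K(m)=J-\frac{1-\varepsilon}2\sum_j\alpha_jR_j^2 .
$$

By the first part of (4.2), the left side of (4.3) equals $K(\hat m)+\frac12\sum_{j,t,s}\alpha_ju_{jts}^2$. It is therefore at least

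$$
J-\frac12\sum_j\alpha_j\Big((1-\varepsilon)R_j^2-\sum_{t,s}u_{jts}^2\Big)\ge J-\frac\varepsilon2\sum_jR_j^2 .\qquad\square
$$

**THEOREM 4.2.** *We have $\mathcal E\ge\mathcal V$ and $\mathcal E_I\ge\mathcal V_I$. Problems with $b=0$ and $D=(2N+1)(T+1)$ constraints suffice.*

*Proof.* Fix a method and the numbers of Lemma 4.1. Let $e_1,\dots,e_{T+1}\in\mathbb R^D$ be orthonormal vectors, to be chosen during the run.

*The problem.* For $\mathcal P$, let $x_j\in\mathbb R^D\times\mathbb R^D$ and $A_j=[I,\ 0]$. In the plane spanned by $(e_t,0)$ and $(0,e_t)$, take an orthonormal basis $(v_{jts})_{s\in I_t}$ with

$$
\sqrt{\nu_t}\,A_jv_{jts}=\sqrt{\nu_{jts}}\,e_t . \tag{4.4}
$$

This is possible by (4.1), with coefficients that depend only on $\nu$. Put $o_j=\sqrt\varepsilon R_j\,(0,e_{T+1})$.

For $\mathcal P_I$, let $x_j\in\mathbb R^D$, $v_{j,t,t-1}=e_t$ and $o_j=\delta_je_{T+1}$, where $0<\delta_j^2\le\varepsilon R_j^2$ and $\sum_j\delta_j=0$. Again (4.4) holds.

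In both cases the matrices do not depend on the vectors $e_t$. Define

$$
x_j^\circ=\sum_{t,s}u_{jts}v_{jts}+o_j .
$$

By (4.2), $\sum_jA_jx_j^\circ=0$ and $\|x_j^\circ\|\le R_j$. Here we use that $u_{jts}=0$ when $\nu_t=0$.

Let $P_{ji}$ be the orthogonal projector onto the span of the $v_{jts}$ with $s<i$. Let $f_j$ be the indicator function of

$$
C_j=\operatorname{conv}\Big(\{P_{ji}x_j^\circ:\ j\in S_i\}\cup\{x_j^\circ\}\Big).
$$

The problem is feasible, and $C_j$ is a compact subset of the ball of radius $R_j$. So the problem belongs to the class, and its optimal value is at most $F(x^\circ)$.

*The answers.* After receiving the queries of round $i$, choose $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to all query points so far (to both halves of each, for $\mathcal P$). At the end choose $e_{T+1}$ in the same way, orthogonal also to the output. The dimension $D$ permits these choices.

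Let $z$ be the query to block $j$ in round $i$. The projectors are nested and $j\in S_i$, so $P_{ji}C_j\subseteq C_j$. For $x\in C_j$, the vector $x-P_{ji}x$ involves only $e_i,\dots,e_{T+1}$. It is therefore orthogonal to $z$, as well as to $P_{ji}x$, and

$$
\|x-z\|^2=\|P_{ji}x-z\|^2+\|x-P_{ji}x\|^2 . \tag{4.5}
$$

Thus the correct answer is the projection of $z$ onto $P_{ji}C_j$, a set that depends only on $e_1,\dots,e_i$. We can give this answer in round $i$, and it is valid for the problem obtained at the end.

*The output.* If some $\bar x_j\notin C_j$, the error is infinite. Otherwise $\bar x_j\perp o_j$ forces the weight of $x_j^\circ$ in $\bar x_j$ to be zero. Then $\bar x_j$ is a convex combination of the points $P_{ji}x_j^\circ$ with $j\in S_i$. The partial sums of the weights form a staircase $\hat m$, and

$$
\bar x_j=\sum_{t,s}(1-\hat m_j^s)\,u_{jts}v_{jts}. \tag{4.6}
$$

The vector $\lambda=\sum_t\sqrt{\nu_t}\,e_t$ has norm $\Lambda$. By (4.4),

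$$
\Lambda\Big\|\sum_jA_j\bar x_j\Big\|\ge\Big\langle\lambda,\sum_jA_j(x_j^\circ-\bar x_j)\Big\rangle=\sum_{j,t,s}\sqrt{\nu_{jts}}\,u_{jts}\,\hat m_j^s .
$$

Moreover,

$$
F(\bar x)-F(x^\circ)=-\sum_{j,t,s}\frac{\mu_j}2\hat m_j^s(2-\hat m_j^s)u_{jts}^2-\sum_j\frac{\mu_j}2\|o_j\|^2 .
$$

Adding the two displays and using (4.3), we get

$$
\mathrm{err}(\bar x)\ge(1-\varepsilon)\mathcal V-\frac\varepsilon2\sum_j(1+\mu_j)R_j^2 .
$$

Letting $\varepsilon\to0$ proves the theorem, and with it Theorem 2.1. □

In some applications the matrix products cost more than the proximal mappings. The minimax error is the same when they are the limited resource.

**PROPOSITION 4.3.** *Suppose that the matrices are hidden. In round $t$ a deterministic method may multiply one vector by $A_j^\top$ for each $j\in S_t$, and afterwards one vector by $A_j$ for each $j\in S_t$. It may make proximal calls at any time, up to an arbitrary total that is independent of the dimension. Then the minimax error on $\mathcal P$ is again $\mathcal V$.*

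*Proof.* The method of Section 3 obeys these rules. For the lower bound, take $o_j=0$. Let the $v_{jts}$ be orthonormal vectors in a sufficiently large space for block $j$, and set

$$
A_j=\sum_{t:\,\nu_t>0}\ \sum_s\sqrt{\nu_{jts}/\nu_t}\;e_tv_{jts}^\top .
$$

Then $\|A_j\|\le1$ and (4.4) holds. Define $C_j$ as before.

Every vector is chosen orthogonal to all earlier choices and queries in its space. If $j\in S_i$, choose the remaining $v_{jts}$ with $s<i$ at the start of round $i$. For the first such round, choose them before the run begins. Choose $e_i$ between the two phases of round $i$.

In round $i$, a product with $A_j^\top$ involves only terms with $t<i$, and a product with $A_j$ only terms with $s<i$. Both are determined by vectors already chosen. So is every proximal answer, by (4.5). Choose the last vectors orthogonal to the output. An output of finite error then has the form (4.6), and the previous estimate applies. □

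## 5. How to group and order the variables

For positive weights $\tau_1,\dots,\tau_N$, define the squared width of the schedule by

$$
W(\tau):=\min_{m,\ell}\ \max_t\ \sum_j\tau_j\max_{s\in I_t}(m_j^s-\ell_t)^2 .
$$

Write $W_I$ for the version with $I_t=\{t-1\}$. If $\mu=0$, substitute $\alpha_j=c/\tau_j$ in (2.2) and minimize over $c>0$. Theorem 2.1 becomes

$$
\mathcal E=\Lambda\,\inf_\tau\Big(W(\tau)\sum_jR_j^2/\tau_j\Big)^{1/2}, \tag{5.1}
$$

and likewise for $\mathcal E_I$. Let $n_j$ denote the number of calls to block $j$.

**LEMMA 5.1.** *Let $\sum_j\tau_j=1$.*

*(a) Every schedule (every sequential schedule, in the case of $W_I$) satisfies*

$$
W(\tau)\ge\sum_j\frac{\tau_j(1+2\tau_j^2)}{12n_j^2},\qquad W_I(\tau)\ge\sum_j\frac{\tau_j(1-\tau_j^2)}{12n_j^2}.
$$

*(b) For $k\ge2$ sweeps in the cyclic order $1,\dots,N$,*

$$
W(\tau)\le\frac{1+3\max_j\tau_j^2-\sum_j\tau_j^3}{12(k-1)^2},\qquad W_I(\tau)\le\frac{1-\sum_j\tau_j^3}{12(k-1)^2}.
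$$

*Proof.* (a) Take an optimal $(m,\ell)$. Splitting a parallel round into single moves with the same $\ell_t$ does not increase the width. So assume that one coordinate moves at a time, and interpolate linearly. Put

$$
\bar m=\sum_j\tau_jm_j,\qquad h_j=m_j-\bar m,\qquad V=\sum_j\tau_jh_j^2 .
$$

Since $h_j$ vanishes at both ends of the path, $\int h_j^2\,dh_j=0$. Therefore

$$
\int V\,d\bar m=\sum_j\tau_j\int h_j^2\,dm_j\ \ge\ \sum_{j,t}\tau_j(1-\tau_j)^2\frac{(w_j^t)^3}{12}. \tag{5.2}
$$

The inequality holds because an affine function whose range has length $\Delta$ has mean square at least $\Delta^2/12$.

During a move of coordinate $j$ by $w$, we have $V=\sum_i\tau_i(m_i-\ell_t)^2-(\bar m-\ell_t)^2$. The first term is a quadratic in $m_j$ with leading coefficient $\tau_j$, and it is at most $W$ at both endpoints. Its mean is thus at most $W-\tau_jw^2/6$. The mean of $(\bar m-\ell_t)^2$ is at least $\tau_j^2w^2/12$. The move increases $\bar m$ by $\tau_jw$, and these increases sum to one. Hence

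$$
\int V\,d\bar m\le W-\sum_{j,t}\tau_j(2\tau_j+\tau_j^2)\frac{(w_j^t)^3}{12}.
$$

Combining this with (5.2) and $\sum_t(w_j^t)^3\ge n_j^{-2}$ gives the first bound.

For the second bound, $V$ itself is at most $W_I$ at both endpoints of a move, and its leading coefficient is $\tau_j(1-\tau_j)$. Its mean is at most $W_I-\tau_j(1-\tau_j)w^2/6$, and the same calculation applies.

(b) Let $w=1/(k-1)$ and $c_j=\tau_1+\dots+\tau_{j-1}+\tau_j/2$. Place coordinate $j$ at $w(i-1+c_j)$ after $i$ calls, and let $\ell_t$ be the midpoint of the current move. Clipping all these numbers to $[0,1]$ produces a staircase and increases no distance. It therefore suffices to estimate the unclipped path.

When block $j$ moves, the numbers $(m_i-\ell_t)/w$, $i\ne j$, are the midpoints of intervals of lengths $\tau_i$ that tile $[-(1-\tau_j)/2,\,(1-\tau_j)/2]$. The integral of $u^2$ over an interval of length $\tau$ and midpoint $c$ is $\tau c^2+\tau^3/12$. So this round contributes

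$$
w^2\Big(\frac{\tau_j}4+\frac{(1-\tau_j)^3-\sum_{i\ne j}\tau_i^3}{12}\Big)=\frac{w^2}{12}\Big(1+3\tau_j^2-\sum_i\tau_i^3\Big).
$$

At a corner of the path, all $N$ numbers $m_i/w$ are midpoints of intervals of lengths $\tau_i$ that tile an interval of length one. Taking $\ell_t/w$ to be its center gives the bound on $W_I$. □

### 5.1. Convex blocks

**THEOREM 5.2.** *Let $\mu=0$.*

*(a) For $k\ge2$ sweeps of each type in Table 1.1, the minimax error lies between $\Lambda C/k$ and $\Lambda C/(k-1)$. For Jacobi sweeps it equals $\Lambda R/(2k)$.*

*(b) Every schedule satisfies $\mathcal E\ge\frac{\Lambda}{2\sqrt3}\sum_jR_j/n_j$. For any positive integers $n_j$, some sequential schedule with these numbers of calls satisfies $\mathcal E\le\frac\Lambda2\sum_jR_j/n_j$.*

*(c) If $\max_jR_j\le\delta R$, then $k\ge2$ sweeps in any fixed cyclic order satisfy*

$$
\mathcal E\le\frac{\Lambda R\sqrt{1+3\delta^2}}{2\sqrt3\,(k-1)}.
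$$

*(d) If all $R_j$ are equal, then every schedule with $kN$ calls in total satisfies $\mathcal E\ge\frac{\Lambda R}{k}\sqrt{(1+2/N^2)/12}$. In this case the cyclic order is asymptotically optimal among all schedules.*

*Proof.* (a) A group $G$ whose blocks are always called together may be replaced in (5.1) by one block of radius $R_G$. In one direction, put $\tau_G=\sum_{j\in G}\tau_j$ and $m_G=\sum_{j\in G}\tau_jm_j/\tau_G$. By convexity the width does not increase, and $R_G^2/\tau_G\le\sum_{j\in G}R_j^2/\tau_j$. In the other direction, put $m_j=m_G$ and $\tau_j=\tau_GR_j/R_G$.

After this reduction, each coordinate has a step of length at least $1/k$. So $W(\tau)\ge\tau_G/(4k^2)$ for every group, and (5.1) gives

$$
\mathcal E\ge\frac{\Lambda}{2k}\Big(\sum_GR_G^2\Big)^{1/2}.
$$

This is the lower bound in the first two rows. For one group, $m^t=t/k$ and $\ell_t=(t-\frac12)/k$ give equality.

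For $p$ equal groups, use Lemma 5.1(a) with $\sum_j1/\tau_j\ge p^2$ and $\sum_j\tau_j^3\ge p^{-2}$. For the last row, use Lemma 5.1(a) with $\sum_{i\ne j}1/\tau_i\ge(N-1)^2/(1-\tau_j)$, which gives

$$
\Big(\sum_i\frac1{\tau_i}\Big)\sum_j\tau_j(1-\tau_j^2)\ge N+(N-1)^2+N(N-2)\sum_j\tau_j^2\ge N^2-1 .
$$

The upper bounds in the last three rows follow from Lemma 5.1(b) with equal weights.

(b) The lower bound follows from Lemma 5.1(a) and the Cauchy–Schwarz inequality. For the upper bound, attach the number $(i-\frac12)/n_j$ to the $i$-th call of block $j$, and order the calls by these numbers. Use them as the $\ell_t$, and let $m_j=i/n_j$ after $i$ calls. Then $|m_j^s-\ell_t|\le1/(2n_j)$ for all $j$ and $s\in I_t$. Take $\tau_j=R_jn_j$ in (5.1).

(c) Take $\tau_j=R_j/R$ in Lemma 5.1(b).

(d) Let $\sum_j\tau_j=1$. The inequalities of Hölder and Minkowski give

$$
(kN)^2\sum_j\frac{\tau_j+2\tau_j^3}{n_j^2}\ge\Big(\sum_j(\tau_j+2\tau_j^3)^{1/3}\Big)^3\ge\Big(\sum_j\tau_j^{1/3}\Big)^3+2 .
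$$

After multiplication by $\sum_j1/\tau_j$, the right side is at least $N^4+2N^2$, by the inequality of arithmetic and geometric means. Now apply Lemma 5.1(a) and (5.1). □

By (a) and (b), no schedule with $k$ calls per block improves on $k$ Jacobi sweeps by more than $\sqrt3$. By (c), cyclic updating approaches this gain when $k$ is large and no block dominates. Two balanced groups already gain $\sqrt2$ in the limit.

### 5.2. Strongly convex blocks

**THEOREM 5.3.** *Let all $\mu_j>0$.*

*(a) For one block and $k$ calls,*

$$
\mathcal E=\min_{0<\psi<\pi/2}\ \Big\{\frac{\mu_1R_1^2}2\cot^2\psi+\frac{\Lambda^2}{2\mu_1}\tan^2\frac\psi{2k}\Big\}.
$$

*(b) Fix $N$, $R_j$, $\mu_j$ and $\Lambda$, and let $\tau_j=1/\mu_j$. Along any sequence of schedules with $W(\tau)\to0$,*

$$
\mathcal E=(1+o(1))\,\frac{\pi^2\Lambda^2}8\,W(\tau).
$$

*Proof.* (a) Write $\alpha_1=\mu_1\cot^2\psi$ and $1-m^t=\sin\phi_t/\sin\psi$, where $\psi=\phi_0\ge\dots\ge\phi_k=0$. Then $\varphi^t=\mu_1\cos^2\phi_t/\sin^2\psi$. The minimum of $r^t$ over $\ell_t$ is

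$$
\Big(\frac{m^t-m^{t-1}}{\sqrt{\varphi^{t-1}}+\sqrt{\varphi^t}}\Big)^2=\frac1{\mu_1}\tan^2\frac{\phi_{t-1}-\phi_t}2 .
$$

The largest of these numbers is smallest when the angles are equally spaced.

(b) Write $W=W(\tau)$, and let $(\hat m,\hat\ell)$ attain it. Put $m=1-\cos(\pi\hat m/2)$ and $\ell=1-\cos(\pi\hat\ell/2)$. With $\phi=\pi\hat m_j^s/2$ and $\Delta=\frac\pi2|\hat m_j^s-\hat\ell_t|=O(\sqrt W)$, we have

$$
|m_j^s-\ell_t|\le\Delta\sin\phi+\Delta^2/2,\qquad \varphi_j^s=\alpha_j+\mu_j\sin^2\phi .
$$

The Cauchy–Schwarz inequality gives $(m_j^s-\ell_t)^2/\varphi_j^s\le\Delta^2/\mu_j+\Delta^4/(4\alpha_j)$. With $\alpha_j=W^{3/2}$ we obtain $\mathcal V\le\pi^2\Lambda^2W/8+O(W^{3/2})$.

Conversely, take feasible points of (2.2) with values $J\le\mathcal V+W^2$. Since $J\to0$, the $\alpha_j$ and the differences $m_j^s-\ell_t$, $s\in I_t$, tend to zero uniformly. Fix $\varepsilon>0$ and define

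$$
\chi(u)=\frac1Z\int_0^u\frac{dv}{\sqrt{\varepsilon+v(2-v)}},\qquad 0\le u\le1,
$$

where $Z$ is chosen so that $\chi(1)=1$. Extend $\chi$ by constants outside $[0,1]$. Eventually $\alpha_j\le\varepsilon\mu_j$. Since $\chi'$ is positive and continuous on $[0,1]$,

$$
\tau_j\big(\chi(m_j^s)-\chi(\ell_t)\big)^2\le\frac{1+o(1)}{Z^2}\cdot\frac{(m_j^s-\ell_t)^2}{\varphi_j^s}.
$$

As $\chi(m)$ is a staircase, $W\le(1+o(1))\,2J/(\Lambda Z)^2$. Finally, $Z\to\pi/2$ as $\varepsilon\to0$. □

For $k$ Jacobi sweeps $W(\tau)=\sum_j\tau_j/(4k^2)$, so

$$
\mathcal E\sim\frac{\pi^2\Lambda^2}{32k^2}\sum_j\frac1{\mu_j}.
$$

By Lemma 5.1, cyclic sweeps with equal moduli divide this by $3N^2/(N^2+2)$ asymptotically. No schedule with $k$ calls per block has an asymptotic gain above $3$.

## 6. Applications

In this section $\mu=0$.

**Application 1. An asymptotically optimal cyclic method.** Let all $R_j$ be equal. Use the staircase of Lemma 5.1(b) with equal weights, $\alpha_j=\alpha$ and $\rho=w^2(N^2+2)/(12N\alpha)$. The best $\alpha$ in Theorem 3.3 gives the step size

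$$
\gamma=\frac{w}{2\alpha}=\frac R\Lambda\sqrt{\frac3{N^2+2}} .
$$

In every sweep except the first and the last, the update (3.4)–(3.5) for block $j$ reduces to

$$
\begin{cases}
x_j\leftarrow\mathrm{Prox}\big(f_j,\gamma,\ z_j-A_j^\top(A_jz_j-y_j-\gamma\lambda)\big),\qquad d\leftarrow A_jx_j-y_j\\
z_j\leftarrow2x_j-z_j,\qquad \bar x_j\leftarrow\bar x_j+wx_j,\qquad\lambda\leftarrow\lambda-2d/\gamma\\
y_{j-i}\leftarrow y_{j-i}+(4i/N-2)\,d,\qquad i=1,\dots,N-1,
\end{cases}
$$

with indices taken modulo $N$. For $N=2$ this is a linearized Peaceman–Rachford iteration. For larger $N$, each residual is distributed over the other blocks with coefficients that are affine in the time since their last call.

**Application 2. Ma's grouping rule.** Suppose that the norms of the two grouped matrices $A$ and $B$ are known, together with bounds $R_x$ and $R_y$ on the two parts of the solution. Treat each group as one block. Theorem 5.2(a) gives

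$$
\mathcal E\sim\frac{\Lambda}{2k}\sqrt{\|A\|^2R_x^2+\|B\|^2R_y^2}.
$$

The advice in [11] to keep both norms small is therefore correct for the best two-group method, once the norms are weighted by the sizes of the variables.

**Application 3. The value of exact subproblems.** Suppose that a call returns a solution of an ADMM subproblem $\min_x f_j(x)+\frac\beta2\|A_jx-v\|^2$, and that these subproblems are solvable. For a sequential schedule with $N\ge2$, the minimax error is then $\mathcal V_I$.

The lower bound is the case $A_j=I$. For the upper bound, use the parameters for $\mathcal P_I$ and compute $x_j^t$ from this subproblem with $\beta=\beta_j$ and $v=y_j^{t-1}+\lambda^{t-1}/\beta_j$. Equation (3.6) and the proofs of Lemma 3.2 and Theorem 3.3 hold with $Q_j$ replaced by zero.

For cyclic sweeps with equal radii, exact subproblems thus reduce the minimax error asymptotically by the factor $\sqrt{(N^2+2)/(N^2-1)}$. This is $\sqrt2$ for two blocks and about $1.17$ for three, and it tends to one as $N$ grows.

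**Application 4. Expensive and cheap blocks.** In latent variable graphical model selection and stable principal component pursuit, some calls require a matrix decomposition and others only a shrinkage. Let a call to block $j$ cost $c_j$, and count only these costs. Put $\Theta=(\sum_j\sqrt{c_jR_j})^2$. By Theorem 5.2(b) and the Cauchy–Schwarz inequality, the least cost of a prescribed schedule that guarantees error $\epsilon$ on $\mathcal P$ lies between

$$
\frac{\Lambda\Theta}{2\sqrt3\,\epsilon}\qquad\text{and}\qquad\frac{\Lambda\Theta}{2\epsilon}+\sum_jc_j .
$$

The upper bound uses $n_j$ proportional to $\sqrt{R_j/c_j}$, rounded up. A schedule that calls all blocks equally often, as APGM does, costs at least $\Lambda R\sum_jc_j/(2\sqrt3\,\epsilon)$. This can be larger by an arbitrary factor, even for $N=2$.

## 7. Conclusions

For deterministic methods with a prescribed schedule, the worst-case error on the class $\mathcal P$ is given exactly by a convex program over staircases. Feasible points of the program yield algorithms, and its optimality conditions yield hard problems. This determines how much Gauss–Seidel updating and grouping can help in the worst case. For sequential schedules with $\mu=0$, it also determines the value of exact subproblem solutions.

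The results use the bounds $R_j$ and $\mu_j$ and allow the dimension to grow with the number of calls. They do not predict performance on a particular data set, and we report no experiments. The exact minimax errors for adaptive and for randomized orders remain open.

## REFERENCES

[1] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, *Distributed optimization and statistical learning via the alternating direction method of multipliers*, Found. Trends Mach. Learn., 3 (2011).

[2] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Math. Program., 159 (2016).

[3] C. Chen, B. He, Y. Ye, and X. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program., 155 (2016).

[4] W. Deng, M.-J. Lai, Z. Peng, and W. Yin, *Parallel multi-block ADMM with o(1/k) convergence*, J. Sci. Comput., 71 (2017).

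[5] Y. Drori, *The exact information-based complexity of smooth convex minimization*, J. Complexity, 39 (2017).

[6] Y. Drori and A. B. Taylor, *Efficient first-order methods for convex minimization: a constructive approach*, Math. Program., 184 (2020).

[7] B. He and X. Yuan, *On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method*, SIAM J. Numer. Anal., 50 (2012).

[8] U. Jang, S. Das Gupta, and E. K. Ryu, *Computer-assisted design of accelerated composite optimization methods: OptISTA*, arXiv:2305.15704 (2023).

[9] D. Kim and J. A. Fessler, *Optimized first-order methods for smooth convex minimization*, Math. Program., 159 (2016).

[10] G. Lan, *Gradient sliding for composite optimization*, Math. Program., 159 (2016).

[11] S. Ma, *Alternating proximal gradient method for convex minimization*, preprint (2012).

[12] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992).

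[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021).

[16] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, in ICML, 2022.

[17] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in NIPS, 2016.

[18] Y. Xu, *Hybrid Jacobian and Gauss–Seidel proximal block coordinate update methods for linearly constrained convex programming*, SIAM J. Optim., 28 (2018).

[19] M. Zamani, H. Abbaszadehpeivasti, and E. de Klerk, *The exact worst-case convergence rate of the alternating direction method of multipliers*, arXiv:2206.09865 (2022).

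[20] J. Zhang and P. Jaillet, *Multi-timescale primal dual hybrid gradient with application to distributed optimization*, preprint (2025).
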